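# Iterated list decoding of convolutional codes over integer residue rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erasure decoding of a convolutional code over $\mathbb Z_{p^r}$ may leave a list of candidates that differ in their highest $p$-adic digits. We ask whether this ambiguity stays in the highest digits as transmission continues. We consider integer parity-check matrices whose constant coefficient has full row rank modulo $p$, and the erasure patterns that a code with optimal column distances corrects with delay $T$. The number of lost digits is either bounded independently of time and of $r$, and we then call the code stable, or it grows at least linearly along a periodic pattern until no digit is left. We construct stable codes for every prime, rate and delay. Our main result is that stability is incompatible with large free distance. The residue code of a stable code has degree at most $1$ if $p=2$ and $T\ge2$, and at most $2$ if $p$ is odd and $T\ge4p^2$. Both bounds are attained at every rate.

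**Keywords:** Convolutional codes, finite rings, erasure channel, $p$-adic precision

## 1. Introduction

Convolutional codes are well suited to the erasure channel because they can be decoded window by window using linear algebra [14]. Over a finite field, the best codes for this purpose are those whose column distances meet the Singleton bound, such as maximum distance profile (MDP) codes [8]. These need large fields. Over $\mathbb Z_{p^r}$ and other chain rings, MDP codes have been obtained by lifting MDP codes from the residue field [1, 12], which must again be large. State-space methods for error correction over these rings were developed in [11].

When $p$ is small one can still recover part of each erased symbol. Lieb, Napp and Pinto [10] proposed a decoder that works through the $p$-adic expansion and returns a list of completions of one window. Their decoder assumes that everything before the window is known. Once it returns more than one word, that assumption fails for the next window. This raises a question that, to our knowledge, has not been studied: *can list decoding be continued indefinitely, or does the ambiguity eventually reach every digit?*

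In this paper we answer the question for parity-check matrices whose constant coefficient has full row rank modulo $p$, on a channel that erases up to the Singleton bound with delay $T$. We give a finite criterion for the number of lost digits to stay bounded, and explicit codes that lose $O(n^2T^2)$ digits for $T\geq 1$, whatever $r$ is. For example, one code of rate $1/2$ over $\mathbb Z_{2^{64}}$ with $T=7$ always recovers the lowest $43$ bits of every symbol.

We then show that such codes are poor by the usual measures. If $T\ge4p^2$, their residue code has degree at most $2$, so their free distance is at most $3n$, however large their memory. For $p=2$ the degree is at most $1$ as soon as $T\ge2$. The degree bounds are sharp. We do not determine the least number of digits that a code must lose.

The idea is to follow the difference between two candidates through a state-space realization. It evolves by products of finitely many $p$-adic matrices, and a bounded loss forces these matrices to preserve a lattice. Reducing the lattice modulo $p$ gives a strong constraint on the residue code. Studying all the rings $\mathbb Z_{p^r}$ through one $p$-adic code is the approach of [5], and lattices were proposed for tracking $p$-adic precision in [6]. Our criterion uses a theorem of Breuillard [4]. Our constructions use the dominant-term technique of [3], with quadratic exponents as in [2].

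Section 2 fixes the notation. Section 3 contains the criterion and the explicit codes, and Section 4 the bound on the residue code and its sharpness. Section 5 treats channels slightly below the Singleton bound. Section 6 gives a decoder and its cost.

## 2. Preliminary results

Let $K$ be the field of $p$-adic numbers, $|\cdot|$ its absolute value and $\mathcal O$ its ring of integers. For a matrix $X$ over $K$, let $\|X\|$ be the largest absolute value of an entry. We call $X$ **integral** if $\|X\|\le1$, and then write $[X]_p$ for its reduction to $\mathbb F_p$.

Let $0<k<n$ and $m=n-k$. Throughout the paper,
$$H(D)=\sum_{i=0}^{\nu}H_iD^i\in\mathbb Z[D]^{m\times n},\qquad [H_0]_p\text{ has full row rank},\tag{1}$$
where $\nu\ge1$ and $H_\nu$ may be zero. Let $\mathcal C_r$ be the kernel of $H(D)$ over $\mathbb Z_{p^r}[D]$. We call $\mathcal C_1$ the **residue code**. Its **degree** $\delta$ is the largest degree of a full-size minor of a full-rank generator matrix. Multiplication by $p^{r-1}$ embeds $\mathcal C_1$ in $\mathcal C_r$, so the generalized Singleton bound [13] gives
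$$d_{free}(\mathcal C_r)\le d_{free}(\mathcal C_1)\le m(\lfloor\delta/k\rfloor+1)+\delta+1.\tag{2}$$

An **erasure pattern** of length $t$ is a sequence $E=(E_0,\dots,E_{t-1})$ of subsets of $\{1,\dots,n\}$. Let $H_E$ consist of the columns of the sliding matrix $(H_{i-j})_{0\le i,j<t}$ at the erased positions. The **list** is the set of words of $t$ blocks that satisfy these checks and agree with the received symbols. It is a coset of the kernel of $H_E$ over $\mathbb Z_{p^r}$.

**Definition 1.** The **loss** $\ell(E)$ is the largest $p$-adic valuation of an invariant factor of $H_E$. It is $\infty$ if the columns of $H_E$ are dependent over $\mathbb Q$.

By the Smith normal form, the kernel over $\mathbb Z_{p^r}$ has exponent $p^{\min(r,\ell(E))}$. Thus exactly $\max(0,r-\ell(E))$ lowest digits are determined in all the symbols. If $H_E$ is square and nonsingular, then $p^{\ell(E)}=\|H_E^{-1}\|$.

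**Definition 2.** A pattern of length $t$ is a **run** if $|E_0|+\dots+|E_{s-1}|$ exceeds $ms$ for $0<s<t$ and equals $mt$ for $s=t$. A **$T$-pattern** is a finite concatenation of runs of length at most $T+1$. We call $H$ **$T$-regular** if $\det H_E\ne0$ for all such runs. We call $H$, and its codes, **$T$-stable** if
$$\ell_T=\sup\{\ell(E):E\text{ is a }T\text{-pattern}\}<\infty .$$

Over a field, all $T$-patterns are corrected exactly when the $T$-th column distance has its optimal value $m(T+1)+1$ [8, 14]. Every stream with at most $m(T+1)$ erasures in any $T+1$ consecutive blocks is covered by such runs. Indeed, cut it at the first $s\ge1$ for which the first $s$ blocks have at most $ms$ erasures, add erasures to the last of these blocks to reach $ms$, and repeat.

Stability is a weak requirement on a single code. If, for just one $r$, the words in each list of a $T$-pattern agree modulo $p$, then $\ell_T<r$.

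After permuting coordinates, write $H=[-P\ \ Q]$ with $Q(0)$ invertible over $\mathcal O$. A codeword then consists of $k$ **inputs** $u$ and $m$ **outputs** $y=Fu$, where $F=Q^{-1}P=\sum_jF_jD^j$ has integral coefficients. A **realization** of $F$ is a system
$$x_{i+1}=Ax_i+Bu_i,\qquad y_i=Cx_i+F_0u_i$$
with $F_j=CA^{j-1}B$ for $j\ge1$. Taking the last $\nu$ blocks as the state gives an integral realization of dimension $n\nu$. Over $\mathbb F_p$, the minimal realizations of $[F]_p$ have dimension $\delta$ and are controllable and observable [7]. This means that the columns of the $A^jB$ span the state space and the rows of the $CA^j$ span its dual. We write $B_a$ for the columns of $B$ and $C_b$ for the rows of $C$.

For a $T$-pattern $E$ of length $t$, let $J$ be the set of erased inputs $(j,a)$ and $I$ the set of received outputs $(i,b)$, where $i,j$ denote times. At time $i$, the number of elements of $J$ minus the number of elements of $I$ is $|E_i|-m$. Hence $|I|=|J|$. Conversely, sets $I,J$ within $T+1$ consecutive instants define a $T$-pattern whenever some bijection $J\to I$ never decreases time. Put
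$$M_E=\big((F_{i-j})_{ba}\big)_{I\times J},\qquad O_E=(C_bA^i)_{(i,b)\in I},\qquad R_E=(A^{t-1-j}B_a)_{(j,a)\in J},$$
where $O_E$ is given by rows, $R_E$ by columns, and $F_j=0$ for $j<0$.

The sliding matrix of $Q$ is invertible over $\mathcal O$. Multiplying by its inverse turns the erased output columns of $H_E$ into unit vectors. So $H_E$ is equivalent over $\mathcal O$ to the direct sum of $M_E$ and an identity matrix, and the loss can be computed from $M_E$.

A trajectory supported on the erased positions satisfies $O_Ex_0+M_Eu=0$ and $x_t=A^tx_0+R_Eu$. If $H$ is $T$-regular, it follows that $x_t=A_Ex_0$, where
$$A_E=A^t-R_EM_E^{-1}O_E.\tag{3}$$
We call $A_E$ the **transfer matrix** of $E$. For a concatenation we have $A_{EE'}=A_{E'}A_E$.

**Lemma 1** ([4, Theorem 7]). *Let $S$ be a finite set of $d\times d$ matrices over $K$. If all eigenvalues of all products of at most $d^2$ elements of $S$ have absolute value at most $1$, then the set of all products of elements of $S$ is bounded.*

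In the terms of [4], the hypothesis implies that the joint spectral radius is at most $1$. The same theorem shows that this radius is attained by an operator norm, unless $S$ generates a nilpotent algebra.

## 3. Growth of the list

In this section we characterize stability and construct stable codes. We write $E^s$ for the concatenation of $s$ copies of $E$. If $H$ is not $T$-regular, a single run already has infinite loss.

**Theorem 1.** *Let $H$ be $T$-regular, and fix an integral realization of dimension $d\geq 1$. The following statements are equivalent:*

1. *$H$ is $T$-stable.*
2. *The characteristic polynomial of $A_E$ has coefficients in $\mathcal O$ for every $T$-pattern $E$ with at most $d^2$ runs.*
3. *$F$ has an integral realization in which the transfer matrices of all $T$-patterns are integral.*

*If they fail, some $T$-pattern $E$ with at most $d^2$ runs satisfies $\ell(E^s)\ge s/d$ for all $s\ge1$.*

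*Proof.* Suppose that 2 fails for $E$. Then $A_E$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Since $\lambda$ has degree at most $d$ over $K$, we have $|\lambda|\ge p^{1/d}$. By (3),
$$p^{s/d}\le\|A_E^s\|=\|A_{E^s}\|\le p^{\ell(E^s)}.$$
This proves that 1 implies 2, and it gives the last assertion.

Assume 2. By Lemma 1, the transfer matrices form a bounded set. Hence $\mathcal O^d+\sum_EA_E\mathcal O^d$ is a lattice that they all preserve, and in a basis of this lattice they are integral. Among the transfer matrices of runs of length one are $A$ and all the matrices $A-B_aC_b/(F_0)_{ba}$. So $A$ is integral and $\|B\|\,\|C\|\le1$. Replacing $(B,C)$ by $(cB,c^{-1}C)$ for a suitable $c\in K$ makes both integral and does not change (3). This proves 3.

Assume 3, and index the runs of a $T$-pattern $E$ by $1,2,\dots$. Solving run by run shows that $M_E^{-1}$ is block lower triangular. Its diagonal blocks are $M_\alpha^{-1}$, and its blocks below the diagonal are
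$$-M_\beta^{-1}O_\beta A_{\beta-1}\cdots A_{\alpha+1}R_\alpha M_\alpha^{-1},\qquad\beta>\alpha .$$
All factors except the two outer ones are integral. So $\ell_T$ is at most twice the largest loss of a run, which proves 1. ∎

A fixed additional delay does not cure instability. Take $E$ as in the theorem, $\Delta\ge1$, $r>\ell(E^\Delta)$ and $s\ge rd$. The matrix $H_{E^{s+\Delta}}$ is block triangular with diagonal blocks $H_{E^s}$ and $H_{E^\Delta}$. Some column of its inverse therefore has norm $p^{\ell(E^s)}\ge p^r$ on the first $s$ periods, and total norm at most $p^{\ell(E^s)+\ell(E^\Delta)}$. Scaled to norm $1$, this column is a kernel vector modulo $p^r$ whose first $s$ periods are nonzero modulo $p^{\ell(E^\Delta)+1}$. So waiting $\Delta$ more periods guarantees at most $\ell(E^\Delta)$ digits, however large $r$ is.

**Example 1.** Let $p=2$, $T=2$ and $y=(1+D-D^2)u$. The only run with positive loss is $(\{1,2\},\{1\},\emptyset)$, for which $\det M_E=2$. With a known past, every run therefore leaves at most two candidates. Now repeat $E=(\{1,2\},\{1\},\emptyset,\{1\})$, and take
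$$u_{4i}=u_{4i+1}=u_{4i+3}=2^{r-1-i},\qquad u_{4i+2}=0\qquad(0\le i<r).$$
All received symbols are zero modulo $2^r$. One more bit is lost in each period, and after $4r$ instants even the lowest bit is undetermined.

To construct stable codes, consider the sliding matrix of a polynomial matrix $\sum_{j=0}^\nu X_jD^j$ of size $m\times\kappa$. Call a position **allowed** if it lies in one of the blocks $X_0,\dots,X_\nu$. For an allowed position $(\rho,\sigma)$, let $\omega(\rho,\sigma)$ count the allowed positions strictly above it and strictly to its right. For the entry $(b,a)$ of $X_j$, this number is
$$\omega_\kappa(j,b,a)=m\kappa\binom j2+j\big(\kappa(b-1)+m(\kappa-a)\big)+(b-1)(\kappa-a).$$

**Lemma 2.** *Let $q$ be a prime, and suppose that each $(X_j)_{ba}$ is an integer of $q$-adic valuation $\omega_\kappa(j,b,a)$. If a minor of the sliding matrix has a nonzero term, then the minor is nonzero and has the valuation of its diagonal term.*

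*Proof.* Let $\rho<\rho'$ and $\sigma<\sigma'$, with $(\rho,\sigma')$ and $(\rho',\sigma)$ allowed. Then $(\rho,\sigma)$ and $(\rho',\sigma')$ are allowed. The number
$$\omega(\rho',\sigma)+\omega(\rho,\sigma')-\omega(\rho,\sigma)-\omega(\rho',\sigma')$$
counts the allowed positions in $[\rho,\rho')\times(\sigma,\sigma']$, so it is positive. Undoing an inversion in a nonzero term thus gives a nonzero term of smaller valuation. Hence the diagonal term is the unique term of least valuation. ∎

**Theorem 2.** *Let $F=\sum_{j=0}^TF_jD^j$ with $(F_j)_{ba}=p^{\omega_k(j,b,a)}$. Then $H=[-F\ \ I_m]$ is $T$-stable, and*
$$\ell_T=mk\binom T2+(2mk-n)T+(m-1)(k-1).$$
*If $T\ge1$, its residue code has degree $1$.*

*Proof.* The displayed number is the largest weight, $\omega^*=\omega_k(T,m,1)$. It is the loss of the pattern with $J=\{(0,1)\}$ and $I=\{(T,m)\}$.

For any $T$-pattern $E$, let $\rho_1<\rho_2<\cdots$ be the rows and $\sigma_1<\sigma_2<\cdots$ the columns of $M_E$. Then $\rho_c$ and $\sigma_c$ belong to the same run, and $\sigma_c$ is not later than $\rho_c$. So the diagonal is allowed, and $M_E$ is nonsingular by Lemma 2. Put $\omega_c=\omega(\rho_c,\sigma_c)$. Consider a nonzero entry of $M_E^{-1}$, given by the cofactor of row $\alpha$ and column $\beta$.

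If $\alpha\le\beta$, Lemma 2 shows that its valuation is
$$\sum_{c=\alpha}^{\beta-1}\big(\omega(\rho_{c+1},\sigma_c)-\omega_c\big)-\omega_\beta\ \ge\ -\omega^*.$$

If $\alpha>\beta$, the positions $(\rho_c,\sigma_{c+1})$ with $\beta\le c<\alpha$ are allowed. Hence the indices $\beta,\dots,\alpha$ belong to one run, and $(\rho_\alpha,\sigma_\beta)$ is allowed too. The valuation is
$$\sum_{c=\beta}^{\alpha-1}\omega(\rho_c,\sigma_{c+1})-\sum_{c=\beta}^{\alpha}\omega_c\ \ge\ -\omega(\rho_\alpha,\sigma_\beta)\ \ge\ -\omega^*.$$
Here the first inequality compares a cyclic term with the diagonal term of the minor on the indices $\beta,\dots,\alpha$. Thus $\ell(E)\le\omega^*$.

Finally, for $T\ge1$ the matrix $[F_1]_p$ has one nonzero entry and $[F_j]_p=0$ for $j\ge2$. So $\delta=1$. ∎

For the parameters of Example 1, this gives $y=(1+D+2D^2)u$, which never loses more than its highest bit.

## 4. The residue code of a stable code

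The codes of Theorem 2 have large memory, but almost none of it survives modulo $p$. In this section we show that this is unavoidable.

**Lemma 3.** *Let $H$ be $T$-stable and let $E$ be a $T$-pattern. Form $M_E,R_E,O_E$ over $\mathbb F_p$ from a minimal realization of $[F]_p$. If $\begin{bmatrix}M_E\\R_E\end{bmatrix}$ has full column rank and $[M_E\ \ O_E]$ has full row rank, then $M_E$ is invertible.*

*Proof.* Let $M,R,O$ be the corresponding matrices over $\mathcal O$ for the realization in statement 3 of Theorem 1. By (3), $RM^{-1}O$ is integral.

If $[R]_pu=0$, then modulo $p$ the input $u$ has no effect on the outputs after the pattern. Observability gives $R_Eu=0$. Dually, if $z[O]_p=0$, then the combination $z$ of outputs is unaffected by inputs before the pattern, and controllability gives $zO_E=0$. The two rank hypotheses therefore also hold for the reductions of $M,R,O$.

So there are integral matrices $X,Y,X',Y'$ such that $XM+YR$ and $MX'+OY'$ are the identity. Then
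$$M^{-1}=(XM+YR)M^{-1}(MX'+OY')=XMX'+XOY'+YRX'+Y(RM^{-1}O)Y'$$
is integral. Hence $M_E=[M]_p$ is invertible. ∎

In particular, $M_E$ is invertible whenever the columns of $R_E$ are independent and the rows of $O_E$ are independent.

**Theorem 3.** *Let $H$ be as in (1) and $T$-stable, and let $\delta$ be the degree of its residue code.*

1. *If $T\ge p$, then $\delta\le p-1$.*
2. *If $T\ge4p^2$, then $\delta\le2$.*

*Proof.* We work over $\mathbb F_p$ with a minimal realization $(A,B,C)$. We may assume that $\delta\ge2$.

**Step 1: we may take $A$ invertible.** Let $s=\dim\ker A$. By observability, some $s$ rows $C_I$ of $C$ define an injective map on $\ker A$. By controllability, some $s$ columns $B_J$ of $B$ span a complement of the image of $A$. Lemma 3, for a pattern of length one, shows that the submatrix $M$ of $[F_0]_p$ on $I\times J$ is invertible.

We may therefore regard the coordinates $I$ as inputs and the coordinates $J$ as outputs. The resulting realization still has dimension $\delta$, so it is minimal. Its state matrix is $A-B_JM^{-1}C_I$. A vector in the kernel of this matrix satisfies $Ax=0$ and $C_Ix=0$, by the choice of $J$. It is then zero, by the choice of $I$.

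**Step 2: there are few input and output directions.** Put
$$v_{j,a}=A^{-j-1}B_a,\qquad\varphi_{i,b}=C_bA^i.$$
The columns of $R_E$ are the $A^tv_{j,a}$, and the rows of $O_E$ are the $\varphi_{i,b}$. For $i>j$, the corresponding entry of $M_E$ is $\varphi_{i,b}(v_{j,a})$.

Two of the forms $\varphi_{i,b}$ with $i\in\{p-1,p\}$ are independent. Otherwise the row space of $C$ would be an $A$-invariant line, contrary to observability. Fix two such outputs.

Each input $(j,a)$ with $0\le j<p$ and $B_a\ne0$ has two entries in these two rows of the sliding matrix of $[F]_p$. Since $T\ge p$, Lemma 3 applies to the $1\times1$ and $2\times2$ minors formed by such entries. It shows that both entries are nonzero, and that inputs with independent vectors $v_{j,a}$ give different ratios of the two entries. There are only $p-1$ possible ratios.

Let $\mathcal X_s$ be the set of lines spanned by the nonzero $v_{j,a}$ with $0\le j<s$. We have shown that
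$$1\le|\mathcal X_1|\le\dots\le|\mathcal X_p|\le p-1.$$
So $\mathcal X_s=\mathcal X_{s+1}$ for some $s<p$. This set $\mathcal X$ is permuted by $A$, and by controllability it spans the state space. Hence $\delta\le p-1$, which proves statement 1.

Moreover, every orbit of $A$ on $\mathcal X$ has length at most $p-1$. So each line of $\mathcal X$ is spanned by some $v_{j,a}$ in any $p-1$ consecutive instants. The dual argument uses two independent inputs at times in $\{0,1\}$ and the outputs at times $1,\dots,p$. It gives the same conclusions for the set $\mathcal Y$ of lines spanned by the nonzero $\varphi_{i,b}$.

**Step 3: a forbidden pattern.** Suppose that $T\ge4p^2$ and $\delta\ge3$. Choose independent vectors $v_1,v_2,v_3$ on lines of $\mathcal X$, and independent forms $\varphi_1,\varphi_2,\varphi_3$ on lines of $\mathcal Y$.

Consider a word of length at most $4p$ in these six letters. Suppose that it has equally many vectors and forms, and that no prefix has more forms than vectors. Giving each letter its own interval of $p-1$ instants realizes the word as a $T$-pattern $E$. Up to nonzero row and column factors, the entry of $M_E$ for two letters $\varphi,v$ is $\varphi(v)$ if $v$ precedes $\varphi$, and zero otherwise.

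Applying Lemma 3 to words in which all vectors come first shows that every minor of the $3\times3$ matrix $(\varphi_i(v_j))$ is nonzero. Use the $\varphi_i$ as coordinates on $V=\langle v_1,v_2,v_3\rangle$, and scale the vectors so that $v_j=(1,a_j,b_j)$. The $a_j$ are nonzero and distinct. Define projections of $V$ by
$$\Pi_{ij}x=x-\frac{\varphi_i(x)}{\varphi_i(v_j)}\,v_j .$$
For $j=2,3$, the map $\Phi_j=\Pi_{11}\Pi_{2j}$ restricts to an automorphism of the plane $L=V\cap\ker\varphi_1$, namely
$$(0,\alpha,\beta)\longmapsto\Big(0,\ \frac{a_1}{a_j}\alpha,\ \beta+\frac{b_1-b_j}{a_j}\alpha\Big).$$
On the slope $\xi=\beta/\alpha\in\mathbb F_p$ it acts by
$$\xi\longmapsto\frac{a_j\xi+b_1-b_j}{a_1}.$$
This affine map has the unique fixed point $(b_1-b_j)/(a_1-a_j)$. The two fixed points differ because $v_1,v_2,v_3$ are independent. So the two maps do not commute, and their commutator is a nontrivial translation. Since $p$ is prime, they generate a group that is transitive on $\mathbb F_p$. The group is finite, so any slope can be sent to any other without using inverses. A shortest such sequence has at most $p-1$ steps.

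The vector $\Pi_{11}v_2=(0,a_2-a_1,b_2-b_1)$ has a slope in $\mathbb F_p$. Sending this slope to $0$, we obtain $\Psi=\Phi_{j_c}\cdots\Phi_{j_1}\Pi_{11}$ with $c\le p-1$ such that
$$\Psi v_2\ne0,\qquad\varphi_3(\Psi v_2)=0,\qquad\Psi L=L.$$
Let $E$ realize the word
$$v_2\ (v_1\varphi_1)\ (v_{j_1}\varphi_2)(v_1\varphi_1)\ \cdots\ (v_{j_c}\varphi_2)(v_1\varphi_1)\ \varphi_3,$$
which has length $4c+4\le4p$.

For $x\in V$, solve $O_Ex+M_Eu=0$ row by row. Let $u_0$ be the coefficient of the first letter. Each bracket $(v_j\varphi_i)$ determines one more coefficient, and applies $\Pi_{ij}$ to the running sum of $x$ and the input vectors. The final sum is $\Psi(x+u_0v_2)$, so the last row reads $\varphi_3(\Psi x)=0$.

Taking $x=0$ shows that $M_E$ has a one-dimensional kernel. On this kernel $R_Eu=u_0A^t\Psi v_2$, so $R_E$ is injective there. Taking $x\in L$ with $\varphi_3(\Psi x)\ne0$ shows that $O_Ex$ lies outside the image of $M_E$, which has codimension one. Both rank hypotheses of Lemma 3 hold although $M_E$ is singular. This contradiction proves statement 2. ∎

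Together with (2) and the remark after Definition 2, this gives a statement about a single ring.

**Corollary 1.** *Let $H$ be as in (1) and $r\ge1$. Suppose that $T\ge4p^2$, or that $p\le3$ and $T\ge p$. If $\mathcal C_r$ determines the lowest digit of every erased symbol in every $T$-pattern, then $d_{free}(\mathcal C_r)\le3n$. If also $k\ge3$, then $d_{free}(\mathcal C_r)\le n-k+3$.*

Some relation between $T$ and $p$ is needed. For fixed $T$ and large $p$ there are MDP codes of large degree over $\mathbb F_p$ [8], and their lifts have $\ell_T=0$.

For $p=2$, the bound $\delta\le1$ is attained by Theorem 2. We now show that $\delta\le2$ is sharp for every other prime.

**Theorem 4.** *For every odd prime $p$ and all $0<k<n$ and $T\ge0$, there is a $T$-stable matrix $H$ as in (1) whose residue code has degree $2$.*

*Proof.* Let
$$A'=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad v=\begin{bmatrix}1\\1\end{bmatrix},\qquad\varphi=[1\ \ 0],\qquad f=\sum_{j\geq 0}\varphi A'^jv\,D^j=\frac{1+D}{1+D^2}.$$
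All coefficients of $f$ are $\pm1$. Let $U$ be the $m\times k$ all-ones matrix. Then $fU$ is realized by
$$z_i=x'_i+v\sum_au_{i,a},\qquad x'_{i+1}=A'z_i,\qquad y_{i,b}=\varphi z_i.\tag{4}$$
It has degree $2$ modulo $p$, because $1+D$ and $1+D^2$ are coprime for odd $p$. We shall perturb it by a multiple of $p$.

For an integer polynomial matrix $G$ of size $m\times k$, let $G_E$ be the analogue of $M_E$. For a run $E$ of length $t\le T+1$ with $J\ne\emptyset$, let $\Gamma_E$ be the sum of the cofactors of $G_E$ at the positions whose row has time $t-1$ and whose column has time $0$. Such positions exist, and deleting such a row and column leaves a $T$-pattern. For the matrix of Theorem 2, each of these cofactors is therefore nonzero. If we scale the $m$ rows and $k$ columns of that matrix by indeterminates, these cofactors acquire distinct monomial factors. A suitable integer scaling thus gives a matrix $G$ with all $\Gamma_E\ne0$.

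Let $(A'',B'',C'')$ be a realization of $G$ over $\mathbb Z$. For indeterminates $\varepsilon,\eta$, put $\pi=\eta^2$ and
$$F=fU+\varepsilon G(\pi D).$$
We realize $F$ as the sum of (4) and the system $(\eta^2A'',\eta B'',\varepsilon\eta C'')$ with constant term $\varepsilon G_0$.

Fix a run of length $t\le T+1$ with $s=|J|\ge1$. For non-integer $\tau$, let the height $h(\tau)$ be the number of columns of $M_E$ before time $\tau$ minus the number of its rows before $\tau$. Then $h\ge1$ on $(0,t-1)$ and $h=0$ outside. Put
$$\theta=\int_0^{t-1}(h(\tau)-1)\,d\tau .$$
A minor of the sliding matrix of $G(\pi D)$ carries $\pi$ to the power given by the sum of its row times minus the sum of its column times. This power is the integral of its height. Consequently,
$$\text{the coefficient of }\pi^\theta\varepsilon^{s-1}\text{ in }\det M_E\text{ is }f_{t-1}\Gamma_E=\pm\Gamma_E.\tag{5}$$

By (3), each entry of $A_E$ equals $\det N/\det M_E$, where $N$ is $M_E$ bordered by a column of $O_E$, a row of $R_E$ and an entry of $A^t$. Give the border column the time $-\frac12$ and the border row the time $t-\frac12$. Write $N=N'+N''$ according to the two systems. An entry of $N''$ with row time $i$ and column time $j$ vanishes if $i<j$. Otherwise it is an integer times $\pi^{i-j}$, with an additional factor $\varepsilon$ unless it is in the border row.

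Expand $\det N$ as a signed sum of products of a minor of $N'$ and the complementary minor of $N''$. In a nonzero product, let $h'$ and $h''$ be the heights of the two minors. Then $h'+h''=h+1$ on $(-\frac12,t-\frac12)$, and $h''\ge0$. In system (4), the columns up to time $i$ act on the rows from time $i$ onwards through the two-dimensional vector $z_i$. So, in the minor of $N'$,
$$\#\{\text{columns at times}\le i\}-\#\{\text{rows at times}<i\}\le2\qquad(0\le i<t).\tag{6}$$
In particular $h'\le2$, and the exponent of $\pi$ in the product is $\int h''\ge\theta$.

Equality requires that both borders belong to the minor of $N'$ and that $h'=2$ on $(0,t-1)$. By (6), this minor then has at most one further column, at time $0$.

- If it has no further column, the product is divisible by $\varepsilon^s$.
- If it has one, its remaining row has time $t-1$. The value of this $2\times2$ minor does not depend on which column at time $0$ and which row at time $t-1$ are chosen. These products therefore add up to an integer multiple of $\Gamma_E\pi^\theta\varepsilon^{s-1}$.

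Now put $\varepsilon=p^g$ and $\eta=p^{g^2}$. For large $g$, the nonzero monomial terms of $\det M_E$ have distinct absolute values. Also, every term of $\det N$ with a higher power of $\pi$, or with $\pi^\theta\varepsilon^s$, is smaller in absolute value than $\Gamma_E\pi^\theta\varepsilon^{s-1}$. By (5),
$$|\det N|\le|\Gamma_E\pi^\theta\varepsilon^{s-1}|\le|\det M_E|.$$
One $g$ serves for the finitely many runs and entries. The run with $J=\emptyset$ has $A_E=A$, which is integral.

Hence $H=(1+D^2)[-F\ \ I_m]$ is $T$-regular and satisfies statement 3 of Theorem 1. Its residue code is given by $[F]_p=[fU]_p$ and has degree $2$. ∎

## 5. Erasure patterns below the Singleton bound

A $T$-pattern leaves no parity check unused. In this section we measure the effect of a small margin. A **$(T,W)$-pattern** is obtained from a $T$-pattern by restoring erased symbols, at least one in any $W$ consecutive instants of the pattern. Let $\ell_{T,W}$ be the supremum of the losses of these patterns.

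**Theorem 5.** *Let $H$ be as in (1) and $T\ge0$.*

1. *If $H$ is not $T$-stable, then $\ell_{T,W}\ge\frac1d\big\lfloor\frac{W-1}{d^2(T+1)}\big\rfloor$ for all $W\ge1$, where $d=n\nu$.*
2. *There are an integer polynomial matrix $\widetilde H\equiv H\pmod p$ and a constant $c$ such that $\widetilde H$ has $\ell_{T,W}\le cW$ for all $W\ge1$.*

Thus, for a residue code excluded by Theorem 3, every fixed lift loses $\Omega(W)$ digits as $W\to\infty$, and some lift loses $\Theta(W)$. The constants depend on the lift and on $T$. The lift used below has the property, familiar from complete MDP codes [9, 14], that it can recover symbols without knowing the past.

*Proof.* Every $T$-pattern of length less than $W$ is a $(T,W)$-pattern. So statement 1 follows from Theorem 1, or from a run of infinite loss if $H$ is not $T$-regular.

For statement 2, increase $\nu$ so that $\nu\ge T$, and fix a prime $q\ne p$. By the Chinese remainder theorem, choose $\widetilde H\equiv H\pmod p$ such that $(\widetilde H_j)_{ba}$ has $q$-adic valuation $\omega_n(j,b,a)$ for $0\le j\le\nu$. By Lemma 2, columns of any submatrix of its sliding matrix are independent over $\mathbb Q$ exactly when they can be matched to distinct rows through allowed positions.

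Let $E$ be a $(T,W)$-pattern obtained from the $T$-pattern $E^*$. Pair the columns of $\widetilde H_{E^*}$ with its rows in order. The partner of a column lies in the same run and is between $0$ and $T$ instants later.

Fix a column $\sigma$ of $\widetilde H_E$, at time $j$. Let $t'$ be the last instant of its run, and put $s=\max(0,\,j-T-n\nu W)$. Let $N$ consist of the rows of $\widetilde H_E$ at times $s,\dots,t'$, with zero columns omitted. We claim that $\sigma$ belongs to no minimal dependent set of columns of $N$.

Suppose that $S$ is such a set, and let $\mathcal N$ be the set of rows that it meets. By Hall's theorem and minimality, $|\mathcal N|<|S|$. Each column meets all rows in an interval of time, and $S$ cannot be split into two parts meeting disjoint sets of rows. So $\mathcal N$ consists of all rows in an interval of time containing $j$.

The columns of $S$ at times $\ge s$ have their partners in $\mathcal N$. Hence $S$ must contain earlier columns, of which there are at most $n\nu$. It follows that $s>0$ and that $\mathcal N$ contains all rows at times $s,\dots,j$. But at least $n\nu$ symbols were restored at times in $[s,j-T)$, and their partners also lie in $\mathcal N$. This gives $|\mathcal N|\ge|S|$, a contradiction.

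The unit vector at $\sigma$ therefore lies in the rational row space of $N$. By Cramer's rule, it becomes an integer combination of the rows after multiplication by some nonzero minor $\mu$ of $N$. So $\mu$ annihilates the coordinate $\sigma$ of every kernel vector modulo every $p^r$.

Let $\Lambda$ be the sum of the ordinary absolute values of all coefficients in $\widetilde H$. The matrix $N$ has at most $m(n\nu W+2T+1)$ rows, so the ordinary absolute value of $\mu$ is at most $\Lambda$ to this power. Hence
$$\ell(E)\le m(n\nu W+2T+1)\log_p\Lambda .\qquad ∎$$

## 6. Complexity analysis

For a stable code, at most $p^{n\ell_T}$ values of any one block appear in the list, at any time and for any $r$. We finish by showing that the decoder need not store the list.

**Theorem 6.** *Let $H$ be $T$-stable and $r\ge\ell_T$, and let the erasures form a $T$-pattern. At the end of each run, choose any solution over $\mathbb Z_{p^r}$ of the checks of that run, treating all earlier choices as correct. Then a solution always exists, and every chosen symbol is correct modulo $p^{r-\ell_T}$. A run of length $t$ costs $O(m^3t^3+mn\nu t)$ operations in $\mathbb Z_{p^r}$, counting valuations and exact divisions as operations.*

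*Proof.* Write the pattern so far as $E=E'E''$, where $E''$ is the last run. Let $e'$ be an integer lift of the difference between the earlier choices and the transmitted symbols. By induction, $H_{E'}e'\equiv0\pmod{p^r}$. Since $H_E$ is block triangular, there is a vector $e''$ over $K$ with
$$\begin{bmatrix}e'\\e''\end{bmatrix}=H_E^{-1}\begin{bmatrix}H_{E'}e'\\0\end{bmatrix}.$$
This vector has norm at most $p^{\ell_T-r}\le1$. So $e''$ is integral, and adding it to the transmitted symbols solves the checks of the last run modulo $p^r$.

Whichever solution is chosen, the resulting word belongs to the list of $E$. It is therefore correct modulo $p^{r-\ell_T}$.

Forming the right-hand side takes $O(mn\nu t)$ operations. Solving the $mt\times mt$ system by elimination, always with a pivot of least valuation, takes $O(m^3t^3)$. ∎
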